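\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,square]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Aout}{A_{\mathrm{out}}}
\newcommand{\qF}{q_{\mathrm{Final}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\alg}{\textsc{AO-Pri-BAI}}

\title{A Short Proof of the Error Exponent of AO-Pri-BAI\\
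for Private Fixed-Budget Best Arm Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A private best arm identification policy must find the arm with the largest mean while revealing little about any single reward. For Bernoulli bandits with a fixed budget $T$, \citet{chen2026} introduced the $\epsilon$-differentially private algorithm \alg{}. They proved that its conditional error probability almost surely decays with exponent at least $\tau^*$, the value of a max--min game. Their proof uses six good events, shows that the empirical allocation is nearly optimal, and ends with a Laplace approximation. We give a simpler proof, for the same algorithm and the same range of parameters. It follows one random variable, the total excess energy of the $T+1$ Gibbs samples that the algorithm draws. This variable has exponential moment $e^{o(T)}$, and on a single good event a wrong recommendation forces it to be at least $T\tau^*-o(T)$. The theorem then follows from Markov's inequality. The same lemmas show that the exponent is exactly $\tau^*$. We also include short proofs of the accompanying lower bound and privacy guarantee.
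\end{abstract}

\section{Introduction}\label{sec:intro}

In best arm identification (BAI), a learner draws samples from $K$ unknown distributions, one at a time, and then names the distribution that it believes has the largest mean. In the fixed-budget version the number of samples $T$ is given, and one asks how fast the probability of a wrong answer decays with $T$ \citep{audibert2010}. When each sample belongs to a person, it is natural to require differential privacy (DP) as well \citep{dwork2014}. The requirement has to cover every action of the learner, because each action is computed from earlier rewards.

\citet{chen2026} study this problem for Bernoulli rewards. They define an exponent $\tau^*$ by a game between a sampling design and an alternative instance. They show that no consistent private policy with an instance-independent limiting allocation has a larger error exponent. Their main theorem (their Theorem~6.1) says that the algorithm \alg{} attains $\tau^*$, in the sense that its error probability given the history is almost surely at most $e^{-T\tau^*+o(T)}$. In every round the algorithm draws a challenger from a Gibbs distribution on alternative instances, and an online learner adjusts the sampling design in response. One more Gibbs sample determines the recommendation.

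The original proof treats the challengers and the last sample by separate arguments, and connects them through the value of the empirical allocation. We treat all $T+1$ samples together. If the recommendation is wrong, then the last sample is itself an alternative instance, so each challenger can be compared directly with it. Either the last sample has high energy, or the challengers had much more energy than was necessary. Both possibilities are measured by one sum of excess energies, and one Chernoff bound on that sum proves the theorem.

\paragraph{Contributions.}
First, we prove the main theorem of \citet{chen2026} at full strength from a volume estimate, the exponential moment that it implies, one good event, and a chain of four inequalities (Appendices~\ref{apx:upper} and~\ref{apx:lemmas}). We use none of their lemmas. Beyond elementary probability, we import only the Azuma--Hoeffding inequality and the regret bound of AdaHedge, both of which the original proof also imports. Second, we show that the almost sure exponent exists as a limit and equals $\tau^*$. Third, we give a compact proof of the lower bound and recall the standard privacy argument, so that all three guarantees can be checked in one place.

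\section{Related Work}\label{sec:related}

The closest work is \citet{chen2026}. The model, the exponent, the algorithm and the three theorems below are theirs, apart from the last assertion of Theorem~\ref{thm:upper}. We know of no other proof of their main theorem. Our tools come from three lines of work.

\paragraph{Games and posterior error exponents.}
Almost sure exponents for the posterior probability of error were studied by \citet{russo2016}. \citet{li2023} attain the optimal exponent in linear bandits by playing an online learner against sampled alternatives. Their proof combines a bound on the value of the empirical allocation with a Laplace approximation. Related sampling algorithms are analyzed by \citet{kone2024}, \citet{bian2025} and \citet{kone2026}. The principle that a no-regret learner facing best responses secures the value of a game is due to \citet{freund1999}, and \citet{degenne2019} apply it to pure exploration with AdaHedge. Our chain of four inequalities is this classical argument, with the errors of the responses kept as a random term.

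\paragraph{Energy of Gibbs samples.}
A lower bound on a partition function limits how far the energy of a sample can exceed the minimum. This fact underlies the utility bound for the exponential mechanism \citep{mcsherry2007}; see also \citet[Lemma~2.1]{beltran2018}. We use it as an exponential moment, computed as in the harmonic mean identity of \citet{newton1994}. To bound the partition function we shrink a convex set toward a point, a device that we take from \citet{blum1999}. What we add to these known tools is the use of one such moment for the challengers and the recommendation jointly.

\paragraph{Private changes of measure.}
The divergence in Section~\ref{sec:lower} appears in \citet{azize2025} and \citet{jourdan2025}. The former pass through an intermediate instance, using group privacy for one step and the change of measure of \citet{lai1985} for the other. The latter, followed by \citet{chen2026}, couple two environments. Our proof of the lower bound combines these two ideas, and we claim no new method there.

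\section{Problem Setting}\label{sec:setting}

There are $K\ge2$ arms, and an instance is a vector of Bernoulli means in $\Theta=(0,1)^K$. The true instance $\theta^*=(\mu_1,\dots,\mu_K)$ has a unique best arm $a^*$. The instances in which arm $a$ is not optimal form the open set
\[
\Alt_a=\{\theta\in\Theta:\ \theta_b>\theta_a\text{ for some }b\in[K]\},
\qquad\text{and we write}\quad \Alt(\theta^*)=\Alt_{a^*}.
\]
A policy $\pi$ pulls arms $A_1,\dots,A_T$ and then recommends an arm $\Aout$. Each choice may be randomized and may depend on the earlier arms and rewards. Let $N_{a,t}$ count the pulls of arm $a$ in rounds $1,\dots,t$, and let $N_t=(N_{a,t})_{a\in[K]}$. The law of the transcript $(A_1,\dots,A_T,\Aout)$ under an instance $\theta$ is denoted by $\M_{\theta,\pi}$.

\begin{definition}[Consistency]
We call $\pi$ consistent if, on each instance with a unique best arm, it recommends that arm with probability tending to $1$ as $T\to\infty$.
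\end{definition}

To define privacy, arrange the rewards in a table $r\in\{0,1\}^{K\times T}$, so that the $n$th pull of arm $a$ returns $r_{a,n}$. Let $\pi(z\mid r)$ be the probability that $\pi$ produces the transcript $z$ on the table $r$.

\begin{definition}[Differential Privacy]
For $\epsilon>0$, we call $\pi$ $\epsilon$-DP if $\pi(z\mid r)\le e^\epsilon\,\pi(z\mid r')$ for every transcript $z$ and all tables $r,r'$ that differ in one entry.
\end{definition}

\section{Lower Bound}\label{sec:lower}

Let $\kl(u,q)=u\log\frac uq+(1-u)\log\frac{1-u}{1-q}$. For $p,q\in(0,1)$, the privacy-aware divergence is
\[
d_\epsilon(p,q)=\inf_{u\in(0,1)}\bigl\{\epsilon|p-u|+\kl(u,q)\bigr\}.
\]
We need three of its properties, which are verified in Appendix~\ref{apx:divergence}.
\begin{enumerate}[label=(D\arabic*),leftmargin=*]
\item It takes values in $[0,\epsilon]$, and $d_\epsilon(q,q)=0$.
\item It is $\epsilon$-Lipschitz in $p$.
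\item It is continuous in $q$, uniformly in $p$.
\end{enumerate}
Let $\Delta_{[K]}$ be the probability simplex, and define
\[
D(\theta)=\bigl(d_\epsilon(\theta_a,\mu_a)\bigr)_{a\in[K]},
\qquad
\tau^*=\tau^*(\theta^*)=\sup_{\lambda\in\Delta_{[K]}}\ \inf_{\theta\in\Alt(\theta^*)}\ip{\lambda}{D(\theta)}.
\]
The next theorem explains the role of $\tau^*$ as a benchmark. It is proved in Appendix~\ref{apx:lower}, and the upper bound does not depend on it.

\begin{theorem}[Lower Bound; {\citealp[Theorem~4.1]{chen2026}}]\label{thm:lower}
Let $\pi$ be consistent and $\epsilon$-DP. Suppose that there is $\lambda^*\in\Delta_{[K]}$ such that $N_T/T\to\lambda^*$ almost surely under every instance. Then
\[
\limsup_{T\to\infty}-\frac1T\log\M_{\theta^*,\pi}(\Aout\ne a^*)\le\tau^*.
\]
\end{theorem}

\section{The Algorithm \alg}\label{sec:algorithm}

We now describe the algorithm of \citet{chen2026}, changing only the notation. Its parameters are a number $\alpha\in(0,\frac12)$ and a positive sequence $\beta_t\to\infty$. The sequence may grow arbitrarily slowly and need not be monotone.

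\paragraph{Private running statistics.}
Rewards are summed by the tree mechanism \citep{dwork2010,chan2011}. Each arm has a complete binary tree with $h=\lceil\log_2T\rceil+1$ levels, and hence fewer than $4T$ nodes. The $n$th leaf holds the $n$th reward of the arm. Every node stores the sum of the leaves below it, plus an independent Laplace variable of scale $h/\epsilon$. The first $N_{a,t}$ leaves split into maximal complete subtrees, at most one per level. Adding the values at their roots gives a private sum $\tilde S_{a,t}$. Thus $\tilde S_{a,t}$ is the true cumulative reward $S_{a,t}$ of arm $a$ plus at most $h$ noise variables. With $[\,\cdot\,]_0^N$ denoting clipping to $[0,N]$, define
\[
m_{a,t}=\frac{1+[\tilde S_{a,t}]_0^{N_{a,t}}}{2+N_{a,t}}\in(0,1),
\qquad
D_t(\theta)=\bigl(d_\epsilon(\theta_a,m_{a,t-1})\bigr)_{a\in[K]}.
\]
In particular $m_{a,0}=\frac12$. We write $m_t=(m_{a,t})_{a\in[K]}$.

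\paragraph{Min-learner.}
Round $t$ starts with a design $\lambda_t\in\Delta_{[K]}$ and a leader $\hat a_t\in\argmax_a m_{a,t-1}$, where ties are broken arbitrarily. The challenger $\theta^{(t)}$ is drawn from the density
\[
q_t(\theta)\propto\one\{\theta\in\Alt_{\hat a_t}\}\exp\bigl(-\beta_t\ip{\lambda_t}{D_t(\theta)}\bigr).
\]

\paragraph{Max-learner.}
The designs are produced by AdaHedge from the losses $\ell_t=\one-D_t(\theta^{(t)})/\epsilon\in[0,1]^K$. That is, $\lambda_1$ is uniform and
\[
\lambda_{t,a}\propto\exp\Bigl(-\eta_t\sum_{s<t}\ell_{s,a}\Bigr),\qquad
\eta_t=\frac{\log K}{\sum_{s<t}\delta_s},\qquad
\delta_t=\ip{\lambda_t}{\ell_t}+\frac1{\eta_t}\log\sum_a\lambda_{t,a}e^{-\eta_t\ell_{t,a}},
\]
where the formulas are read as limits when $\eta_t=\infty$. We use only the following guarantee \citep[Corollary~9]{derooij2014}. For every sequence of losses in $[0,1]^K$ and every $\lambda\in\Delta_{[K]}$,
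\begin{equation}\label{eq:regret}
\sum_{t=1}^T\ip{\lambda_t-\lambda}{\ell_t}\le\sqrt{T\log K}+\tfrac43\log K+2.
\end{equation}

\paragraph{Forced exploration.}
The arm $A_t$ is drawn from $\hat\lambda_t=(1-t^{-\alpha})\lambda_t+t^{-\alpha}\one/K$. Its reward $r_t\sim\Ber(\mu_{A_t})$ is then inserted into its tree.

\paragraph{Final recommendation.}
After round $T$, one more point $\theta^{(T+1)}\in\Theta$ is drawn from the density
\[
\qF(\theta)\propto\exp\bigl(-\ip{N_T}{D_{T+1}(\theta)}\bigr),
\]
and $\Aout$ is the index of its largest coordinate.

\medskip
The privacy of this procedure follows from the usual argument, which we recall in Appendix~\ref{apx:privacy}.

\begin{theorem}[Differential Privacy; {\citealp[Theorem~5.1]{chen2026}}]\label{thm:privacy}
\alg{} is $\epsilon$-DP for each budget $T$.
\end{theorem}

\section{Upper Bound}\label{sec:upper}

Let $\F_t$ be the $\sigma$-field generated by the tree noise, the first $t$ rounds and the choice of the next leader. The coordinates of $\theta^{(T+1)}$ are almost surely distinct, so the conditional error probability is
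\[
p_T=\Prob(\Aout\ne a^*\mid\F_T)=\qF\bigl(\Alt(\theta^*)\bigr).
\]
Since the noise depends on $T$, each budget has its own run of the algorithm. The main theorem holds however these runs are placed on a common probability space. Its proof is in Appendix~\ref{apx:upper}.

\begin{theorem}[Upper Bound]\label{thm:upper}
For every $\alpha\in(0,\frac12)$ and every positive sequence $\beta_t\to\infty$, almost surely
\begin{equation}\label{eq:main}
\liminf_{T\to\infty}-\frac1T\log p_T\ge\tau^*.
\end{equation}
Moreover, $-\frac1T\log p_T\to\tau^*$ almost surely.
\end{theorem}

Inequality~\eqref{eq:main} is Theorem~6.1 of \citet{chen2026}.

\paragraph{Conditional and unconditional error.}
As \citet{chen2026} point out, Theorem~\ref{thm:lower} concerns the error averaged over the data, while Theorem~\ref{thm:upper} concerns the error given the data. Neither their proof nor ours shows that $\E[p_T]$ has exponent $\tau^*$.

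\paragraph{Proof sketch.}
The \emph{excess energies} of the samples are
\begin{align*}
X_t&=\ip{\lambda_t}{D_t(\theta^{(t)})}-\inf_{\theta\in\Alt_{\hat a_t}}\ip{\lambda_t}{D_t(\theta)}\qquad(1\le t\le T),\\
X_{T+1}&=\ip{N_T}{D_{T+1}(\theta^{(T+1)})},
\end{align*}
and their total is $X=X_1+\dots+X_{T+1}$. Nothing is subtracted in $X_{T+1}$ because the final energy has minimum $0$, attained at $m_T$.

In the analysis of \alg{}, every $o(\cdot)$ term is bounded by a \emph{deterministic} sequence of that order, which depends only on $K,\epsilon,\alpha,(\beta_t)$ and $\theta^*$. The following two lemmas are proved in Appendix~\ref{apx:lemmas}.

\begin{lemma}[Exponential Moment]\label{lem:moment}
$\E[e^X]\le e^{o(T)}$.
\end{lemma}

\begin{lemma}[Good Event]\label{lem:good}
There are events $E_T\in\F_T$ with $\sum_T\Prob(E_T^c)<\infty$ on which
\[
\textup{(i)}\quad\Bigl\|N_T-\sum_{t=1}^T\lambda_t\Bigr\|_1=o(T),
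\qquad\qquad
\textup{(ii)}\quad\max_{T/\log T\le t\le T}\|m_t-\theta^*\|_\infty=o(1).
\]
\end{lemma}

On $E_T$, all but $o(T)$ challengers are true alternatives, so by the regret bound their energies sum to at least $T\tau^*-o(T)$. If the recommendation is wrong, then $\theta^{(T+1)}$ is a candidate in all but $o(T)$ of the infima above, so these infima sum to at most $X_{T+1}+o(T)$. Hence $X\ge T\tau^*-o(T)$. By Lemma~\ref{lem:moment}, this has probability at most $e^{-T\tau^*+o(T)}$.

\paragraph{Comparison with the original proof.}
Four parts of the argument of \citet{chen2026} are no longer needed.
\begin{itemize}[leftmargin=*]
\item \emph{The value of the empirical allocation.} Their sixth good event compares three value functions through six telescoping terms, and six further lemmas bound the result. Here every challenger is compared with the single point $\theta^{(T+1)}$.
\item \emph{The Laplace approximation.} They approximate the final density uniformly (their fifth good event) and then estimate a ratio of two integrals. Here the final sample is one more term of $X$.
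\item \emph{The strong law for the challengers.} They construct a box inside the alternative set, apply an entropy inequality, and run a separate martingale and Borel--Cantelli argument. Here one volume estimate covers all $T+1$ samples, and the conditional moments multiply.
\item \emph{Confidence radii and burn-in times.} Their first four good events are replaced by one, with the single tolerance $\sqrt T\log T$. This suffices because $\alpha<\frac12$.
\end{itemize}
The last change has a cost outside the theorem: we discard $T/\log T$ rounds, whereas their lemmas identify the leader after polylogarithmically many.

\section{Conclusion}\label{sec:conclusion}

The error exponent of \alg{} follows from one Chernoff bound on the total excess energy of its Gibbs samples. The proof uses the divergence only through (D1)--(D3), and AdaHedge only through its sublinear worst-case regret. The upper bound therefore holds for any other cost and learner with these properties, with $\tau^*$ defined by that cost. Determining the unconditional exponent of \alg{} would require an analysis of the runs outside $E_T$, which we have not attempted.

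\appendix

\section{Properties of the Divergence}\label{apx:divergence}

Both terms in the definition of $d_\epsilon$ are nonnegative, and the choice $u=q$ gives $d_\epsilon(p,q)\le\epsilon|p-q|$. This proves (D1). Next,
$\kl(u,q)-\kl(u,q')=u\log\frac{q'}q+(1-u)\log\frac{1-q'}{1-q}$.
The infima of two functions differ by at most their uniform distance, so
\[
|d_\epsilon(p,q)-d_\epsilon(p',q')|\le\epsilon|p-p'|+\Bigl|\log\frac{q'}q\Bigr|+\Bigl|\log\frac{1-q'}{1-q}\Bigr|.
\]
This proves (D2) and (D3).

\section{Proof of Lower Bound}\label{apx:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $\theta\in\Alt(\theta^*)$ with a unique best arm, and fix $u\in\Theta$. Let $U_{a,n}$ be independent and uniform on $[0,1]$. Form the reward tables $x_{a,n}=\one\{U_{a,n}<\theta_a\}$ and $y_{a,n}=\one\{U_{a,n}<u_a\}$. Let $f_p$ be the mass function of $\Ber(p)$, and put
\[
W_{a,n}=\epsilon|x_{a,n}-y_{a,n}|+\log\frac{f_{u_a}(y_{a,n})}{f_{\mu_a}(y_{a,n})}.
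\]
For each $a$, these variables are bounded and i.i.d., with mean $c_a=\epsilon|\theta_a-u_a|+\kl(u_a,\mu_a)$.

A transcript $z$ determines the set $J(z)=\{(a,n):n\le N_{a,T}\}$ of entries that were read, and $\pi(z\mid\cdot)$ depends only on those entries. We change their law from $\theta^*$ to $u$. We then turn $y$ into $x$ on $J(z)$, one entry at a time, using privacy:
\[
\M_{\theta^*,\pi}(z)
=\E\Bigl[\pi(z\mid y)\prod_{(a,n)\in J(z)}\frac{f_{\mu_a}(y_{a,n})}{f_{u_a}(y_{a,n})}\Bigr]
\ge\E\Bigl[\pi(z\mid x)\prod_{(a,n)\in J(z)}e^{-W_{a,n}}\Bigr].
\]
Now run $\pi$ on the table $x$, which is a run under the instance $\theta$. Summing over the transcripts that do not recommend $a^*$ gives
\[
\M_{\theta^*,\pi}(\Aout\ne a^*)\ge\E\bigl[\one\{\Aout\ne a^*\}\,e^{-W}\bigr],
\qquad W=\sum_a\sum_{n\le N_{a,T}}W_{a,n}.
\]
The strong law gives $\max_{k\le T}|\sum_{n\le k}(W_{a,n}-c_a)|/T\to0$ almost surely, so $W/T\to\ip{\lambda^*}c$ in probability. By consistency, this run has $\Aout\ne a^*$ with probability tending to $1$. For every $\zeta>0$, the last expectation is therefore at least $\frac12e^{-T(\ip{\lambda^*}c+\zeta)}$ once $T$ is large. Hence the limit superior in the theorem is at most $\ip{\lambda^*}c$.

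The infimum of this bound over $u$ is $\ip{\lambda^*}{D(\theta)}$. The admissible $\theta$ are dense in $\Alt(\theta^*)$, and $D$ is continuous by (D2). So the limit superior is at most $\inf_{\theta\in\Alt(\theta^*)}\ip{\lambda^*}{D(\theta)}\le\tau^*$.
\end{proof}

\section{Differential Privacy Analysis}\label{apx:privacy}

\begin{proof}[Proof of Theorem~\ref{thm:privacy}]
Fill all the trees from the reward table, with zeros in the leaves beyond the $T$th. Changing one entry changes $h$ node sums, each by $1$. The noise has scale $h/\epsilon$, so the joint density of the noisy node values changes by a factor of at most $(e^{\epsilon/h})^h=e^\epsilon$. Given these values, the law of the transcript does not depend on the table. Integrating this law against the two densities proves the claim.
\end{proof}

\section{Proof of Upper Bound}\label{apx:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
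Call an index $t\le T+1$ \emph{late} if $t-1\ge T/\log T$. Suppose that $E_T$ holds and that $T$ exceeds a deterministic threshold. By Lemma~\ref{lem:good}(ii), the uniqueness of $a^*$, and (D3), we have $\hat a_t=a^*$ in every late round, and
\begin{equation}\label{eq:late}
\max_{t\text{ late}}\ \sup_{\theta\in\Theta}\|D_t(\theta)-D(\theta)\|_\infty=o(1).
\end{equation}

\paragraph{An error forces a large excess energy.}
Suppose in addition that $\theta^{(T+1)}\in\Alt(\theta^*)$. Then, for every $\lambda\in\Delta_{[K]}$,
\begin{align*}
T\inf_{\theta\in\Alt(\theta^*)}\ip{\lambda}{D(\theta)}
&\le\sum_{t=1}^T\ip{\lambda}{D_t(\theta^{(t)})}+o(T)\tag{a}\\
&\le\sum_{t=1}^T\ip{\lambda_t}{D_t(\theta^{(t)})}+o(T)\tag{b}\\
&\le\sum_{t=1}^TX_t+\sum_{t=1}^T\ip{\lambda_t}{D_t(\theta^{(T+1)})}+o(T)\tag{c}\\
&\le\sum_{t=1}^TX_t+\ip{N_T}{D_{T+1}(\theta^{(T+1)})}+o(T)=X+o(T).\tag{d}
\end{align*}
There are $o(T)$ rounds that are not late, and by (D1) each adds at most $\epsilon$ to the error in any step. The steps are justified as follows.
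\begin{enumerate}[label=(\alph*)]
\item In a late round $\theta^{(t)}\in\Alt(\theta^*)$, and \eqref{eq:late} applies.
\item This is the regret bound~\eqref{eq:regret} multiplied by $\epsilon$.
\item In a late round $\theta^{(T+1)}\in\Alt_{\hat a_t}$, so the infimum in $X_t$ is at most $\ip{\lambda_t}{D_t(\theta^{(T+1)})}$.
\item Replace $D_t$ by $D_{T+1}$ using~\eqref{eq:late}. Then replace $\sum_t\lambda_t$ by $N_T$ using Lemma~\ref{lem:good}(i) and (D1).
\end{enumerate}
The error terms do not depend on $\lambda$, so taking the supremum gives $X\ge T\tau^*-o(T)$.

\paragraph{Markov's inequality.}
Since $E_T\in\F_T$, this implication and Lemma~\ref{lem:moment} give
\[
\E[p_T\one_{E_T}]
=\Prob\bigl(E_T,\ \theta^{(T+1)}\in\Alt(\theta^*)\bigr)
\le\Prob\bigl(X\ge T\tau^*-o(T)\bigr)
\le e^{-T\tau^*+o(T)}.
\]
Hence, for every $\zeta>0$,
\[
\Prob\bigl(p_T>e^{-T(\tau^*-\zeta)}\bigr)\le\Prob(E_T^c)+e^{-\zeta T+o(T)}.
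\]
The right side is summable in $T$. The Borel--Cantelli lemma, applied with $\zeta=1,\frac12,\frac13,\dots$, proves~\eqref{eq:main}.

\paragraph{The exponent is exact.}
This step is needed only for the last assertion. The function $H=\ip{N_T}{D_{T+1}(\cdot)}$ is nonnegative, so $\int_\Theta e^{-H}\le1$. It is $\epsilon T$-Lipschitz for $\|\cdot\|_\infty$ by (D2). Lemma~\ref{lem:volume} below therefore gives
\[
-\log p_T\le-\log\int_{\Alt(\theta^*)}e^{-H}\le\inf_{\Alt(\theta^*)}H+O(\log T).
\]
On $E_T$ the right side is at most $T\tau^*+o(T)$, by~\eqref{eq:late} and because $N_T/T\in\Delta_{[K]}$. Almost surely $E_T$ holds for all large $T$, which completes the proof.
\end{proof}

\section{Proofs of the Lemmas}\label{apx:lemmas}

\begin{lemma}[Volume Estimate]\label{lem:volume}
Let $B$ be $\Theta$ or one of the sets $\Alt_a$, and let $H:\Theta\to\mathbb R$ be $L$-Lipschitz for $\|\cdot\|_\infty$. Put $Z=\int_Be^{-H}$ and $C(L)=2e(1+L)^K$. If $\theta$ has density $e^{-H}/Z$ on $B$, then
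\[
\E\bigl[e^{H(\theta)-\inf_BH}\bigr]\le\frac{e^{-\inf_BH}}Z\le C(L).
\]
\end{lemma}

\begin{proof}
The first inequality holds because $\E[e^{H(\theta)}]=\vol(B)/Z\le1/Z$.

For the second, note that each $x\in B$ lies in a convex set $V\subseteq B$ of volume at least $\frac12$. Indeed, we can take $V=\Theta$ or $V=\{y\in\Theta:y_b>y_a\}$ for a suitable $b$. Let $\rho=1/(1+L)$. The set $(1-\rho)x+\rho V$ is contained in $V$ and has volume at least $\rho^K/2$. Its points are within $\rho$ of $x$, so on it $H\le H(x)+1$. Thus $Z\ge\frac12\rho^Ke^{-H(x)-1}=e^{-H(x)}/C(L)$. Now take the supremum over $x\in B$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
By (D2), the functions $\beta_t\ip{\lambda_t}{D_t(\cdot)}$ and $\ip{N_T}{D_{T+1}(\cdot)}$ are Lipschitz for $\|\cdot\|_\infty$, with constants $\epsilon\beta_t$ and $\epsilon T$. Lemma~\ref{lem:volume} gives
\[
\E[e^{\beta_tX_t}\mid\F_{t-1}]\le C(\epsilon\beta_t)\quad(t\le T),
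\qquad\qquad
\E[e^{X_{T+1}}\mid\F_T]\le C(\epsilon T).
\]
Put $\kappa_t=\beta_t^{-1}\log C(\epsilon\beta_t)$ if $\beta_t\ge1$, and $\kappa_t=\epsilon$ otherwise. Then $\E[e^{X_t}\mid\F_{t-1}]\le e^{\kappa_t}$ for $t\le T$. In the first case this is Jensen's inequality, and in the second it follows from $X_t\le\epsilon$. For $t\le T$ the variable $X_t$ is $\F_t$-measurable, so conditioning on $\F_T,\F_{T-1},\dots,\F_0$ in turn gives
\[
\E[e^X]\le C(\epsilon T)\,e^{\kappa_1+\dots+\kappa_T}.
\]
This is $e^{o(T)}$, because $C$ is a polynomial and $\beta_t\to\infty$ implies $\kappa_t\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
Let $T\ge3$ and $w=\sqrt T\log T$. Let $E_T$ be the event that, for all $a\in[K]$ and $t\le T$,
\[
\Bigl|N_{a,t}-\sum_{s\le t}\hat\lambda_{s,a}\Bigr|\le w,
\qquad
|S_{a,t}-\mu_aN_{a,t}|\le w,
\qquad
|\tilde S_{a,t}-S_{a,t}|\le w.
\]
The first two differences are martingales started at $0$. Their increments are $\one\{A_t=a\}-\hat\lambda_{t,a}$ and $\one\{A_t=a\}(r_t-\mu_a)$, which lie in $[-1,1]$. For any such martingale $M_t$, the Azuma--Hoeffding inequality \citep{azuma1967} states that $\Prob(|M_t|>w)\le2e^{-w^2/(2t)}$. The third condition holds if every noise variable is at most $w/h$ in absolute value. There are fewer than $4KT$ of them, and each violates this bound with probability $e^{-\epsilon w/h^2}$. Hence
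\[
\Prob(E_T^c)\le4KT\bigl(e^{-(\log T)^2/2}+e^{-\epsilon w/h^2}\bigr),
\]
which is summable because $h=O(\log T)$.

Suppose that $E_T$ holds. Since $|\hat\lambda_{t,a}-\lambda_{t,a}|\le t^{-\alpha}$, we have $|N_{a,T}-\sum_{t\le T}\lambda_{t,a}|\le w+\sum_{t\le T}t^{-\alpha}=o(T)$. This is (i).

For (ii), let $T/\log T\le t\le T$. Clipping to $[0,N_{a,t}]$ cannot increase the distance to $\mu_aN_{a,t}$, and $\hat\lambda_{s,a}\ge T^{-\alpha}/K$ in every round. Therefore
\[
|m_{a,t}-\mu_a|\le\frac{|\tilde S_{a,t}-\mu_aN_{a,t}|+|1-2\mu_a|}{N_{a,t}+2}\le\frac{2w+1}{N_{a,t}+2},
\qquad
\frac{N_{a,t}}w\ge\frac{T^{1/2-\alpha}}{K(\log T)^2}-1.
\]
The last expression tends to infinity because $\alpha<\frac12$, and (ii) follows.
\end{proof}

\end{document}
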